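# VARIABLE DIAGONAL SCALING FOR STRONGLY CONVEX PROBLEMS: THE EXPONENT 2/3 FOR DETERMINISTIC LINE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth strongly convex functions of $n$ variables whose Hessian at each point has condition number at most $\kappa$ after a diagonal scaling. The scaling may depend arbitrarily on the point. The cost of a method is the number of lines on which it evaluates the function and its gradient. We give a deterministic method with $O(n)$ storage that uses $O(\kappa^{4/3}n^{2/3})$ lines and $O(\kappa^{7/6}n^{1/3})$ evaluations on each, up to logarithms of $n$, $\kappa$, the global condition number and the accuracy. We also prove that, for $\kappa=O(\ln^3n)$ and global condition number at most $n^4$, every deterministic method needs $\Omega((n/\ln n)^{2/3})$ lines, even if it is given the Hessian along each of them. Thus $2/3$ is the exact exponent for deterministic methods in this regime. Randomized methods need $\Omega(\sqrt n)$ lines on the same class.

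*Mathematics Subject Classification.* Primary: 90C25, 90C60; Secondary: 65K05.

*Key words and phrases.* Diagonal scaling, moving asymptotes, line search, oracle complexity, unconstrained optimization.

## 1. Introduction.

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
with $f$ twice continuously differentiable and strongly convex. We write $g$ for the gradient, $H$ for the Hessian and $f^*$ for the minimum value.

Large instances of (1) are often solved by line search methods $x_{k+1}=x_k+\alpha_kd_k$. Zhou, Ni and Zeng [18] obtained a positive diagonal matrix $\Lambda_k$ from a moving asymptotes model [16] and used it to scale the Dai–Yuan direction [4]:
$$d_k=-\Lambda_kg_k+\frac{g_k^T\Lambda_kg_k}{d_{k-1}^T(g_k-g_{k-1})}\,d_{k-1}.$$
With a restart test, they proved global convergence. The hope behind such methods is that a diagonal matrix which follows the iterate can remove the ill-conditioning. We ask what can be achieved when a good diagonal scaling exists at every point.

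**Assumptions.**

**A1** For every $x$ there is a positive diagonal matrix $D(x)$ with $D(x)\preceq H(x)\preceq\kappa D(x)$.

**A2** For every $x$, $\mu I\preceq H(x)\preceq LI$, where $\mu>0$. We put $Q=L/\mu$.

Nothing is assumed about how $D(x)$ varies, and $Q$ may be huge. Separable functions satisfy A1 with $\kappa=1$. The function $\sum_j(\delta+\|x_{S_j}-c_j\|^2)^{3/4}+\frac\mu2\|x\|^2$ satisfies it with $\kappa=2$, for any $\delta>0$ and any overlapping index sets $S_j$.

Several more restrictive cases have been studied. For quadratics, steepest descent with variable scalings of quality $\kappa$ takes $O(\kappa\ln(1/\varepsilon))$ steps, and Knyazev and Lashuk [10] showed that conjugate gradients may do no better. Jambulapati et al. [7] computed nearly optimal scalings of a fixed matrix. Kunstner et al. [11] and Tyurin et al. [17] treated functions for which one unknown diagonal matrix works at all points. Lu, Freund and Nesterov [12] allowed the metric to be the Hessian of a known function, and Karimireddy, Stich and Jaggi [8] analysed Newton's method when the Hessian varies in a controlled way.

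Under A1 and A2 alone, the best published bounds known to us make no use of A1. They are $O(\sqrt Q\ln(1/\varepsilon))$ for accelerated methods [15] and $O(n\ln(Q/\varepsilon))$ for cutting plane methods [14].

By a *line method* we mean a method that repeatedly selects a line in $\mathbb R^n$, using everything it has seen, and evaluates $f$ and $g$ at as many points of that line as it wishes. Its cost is the number of lines, and it may return any point. The method of [18] uses one line per iteration, as do the usual conjugate gradient and quasi-Newton methods with Wolfe or exact searches.

In this paper we determine how this cost grows with $n$ for deterministic methods. There is an absolute constant $C$ such that, in the range
$$C\ln^3n\le\kappa\le(\ln n)^{O(1)},\qquad n^4\le Q\le n^{O(1)},\qquad n^{-O(1)}\le\varepsilon<\tfrac14,$$
**the number of lines necessary and sufficient to reduce $f-f^*$ by the factor $\varepsilon$ is $n^{2/3}$, up to powers of $\ln n$.**

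The upper bound (Theorem 3.5) holds for all $\kappa$ and $Q$ and does not require $D(x)$. The lower bound (Theorem 4.3) holds even when Hessians, and hence optimal local scalings, are supplied. It therefore covers Newton's method and every deterministic local rule for choosing $\Lambda_k$ in [18]. It also bounds the number of gradient evaluations from below, but we do not determine that number.

The upper bound starts from the observation that, under A1, averaging $f$ along one segment smooths it in all directions. General smoothing schemes average in $n$ dimensions [5]. We combine this with a potential in the style of Karmarkar [9], multiplicative steps as in Luby and Nisan [13], and mirror descent [14]. The balance between two kinds of progress resembles the width reduction of Christiano et al. [3].

The lower bound uses the classical maximum of staggered affine functions (see [6, 14]), a smooth maximum of the type in [1], and walls in the spirit of [2]. Its new feature is that each piece has its own variable smoothing width, which is what makes A1 hold.

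Products, quotients, absolute values and inequalities of vectors are componentwise. We write $v_\pm=\max\{\pm v,0\}$, and $\|\cdot\|$ is the Euclidean norm.

## 2. The algorithm.

The method knows $\kappa$, $\mu$ and $L$, and it works in cycles. A cycle receives a point $x_0$ and a number $\Delta\ge f(x_0)-f^*$. Its task is to return a point with error at most $3\Delta/4$.

After replacing $f$ by $\Delta^{-1}\big(f(x_0+\sqrt{\Delta/L}\,x)-f^*\big)$, we may assume
$$x_0=0,\qquad f(0)\le1,\qquad f^*=0,\qquad Q^{-1}I\preceq H\preceq I.\tag{2}$$
Only gradients and comparisons of values will be used, so $f^*$ need not be known. The parameters are
$$p=20+2\ln(nQ\kappa),\quad K=6p\sqrt\kappa,\quad \beta=\frac1{48K},\quad M=\frac K\beta,\quad R=\frac{4p\sqrt Q}{\beta},$$
$$\rho=(n/\kappa)^{1/3},\quad \eta=\frac1{6M^2\rho},\quad N=\lceil\beta/\eta\rceil,\quad \nu=\frac1{16np},\quad J=\frac{512}{\beta^2\rho\nu}.$$
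Since $e^{p/2}=e^{10}nQ\kappa$, $e^{p/2}\ge p^2$ and $M\rho\ge1$, they satisfy
$$2Qp(p+2)\le e^p,\qquad R\sqrt n\le e^p,\qquad 1/N\le\eta/\beta\le1/K.\tag{3}$$

Let $w$ be the probability density on $[-1,1]$ proportional to $e^{-p|s|}$. Define
$$\bar\Phi(x,r)=\int_{-1}^1f(x+sr)w(s)\,ds,\qquad \Phi(x,r)=\sum_{j=-N}^Nw_jf(x+jr/N),$$
where $w_j=\int_{-1}^1(1-|Ns-j|)_+w(s)\,ds$. Thus $\Phi$ is the $w$-average of the piecewise linear interpolant of $s\mapsto f(x+sr)$. Convexity gives $f(x)\le\bar\Phi(x,r)\le\Phi(x,r)$.

The centre and the radius of the segment are optimized together. For $y=(y',y'')\in\mathbb R^{n}\times\mathbb R^n$, put
$$x(y)=y'-y'',\qquad r(y)=\beta(y'+y''),\qquad \Psi(y)=\Phi(x(y),r(y)).$$
The function $\Psi$ is convex, and one line suffices to compute its gradient. For $y>0$ and $\omega\ge1$, the merit function and its gradient in $y$ are
$$\Theta(y,\omega)=\Psi(y)+\nu\sum_{i=1}^{2n}\ln\frac R{y_i}+\frac18\ln\omega,\qquad G(y)=\nabla\Psi(y)-\frac\nu y.$$
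The scalar $\omega$ records how much $y$ has been allowed to shrink.

The algorithm also keeps a target $\zeta$. It is updated by mirror descent with the kernel $-\sum_i\ln(\zeta_i+b_i)$, whose asymptotes $-b_i$ are moved from time to time. We call the scheme line averaging with moving asymptotes (LAMA).

**Algorithm LAMA** (one cycle)

**Step 1** *Initialization.* Set $y_i=n^{-1/2}$ for all $i$, $\omega=1$ and $S=e^p$.

**Step 2** *Move the asymptotes.* If $S<e^{-2p}$, stop and return the best of $0$ and all evaluated points. Otherwise set $b=\rho\nu S\omega y/8$, $\zeta=0$ and $j=0$.

**Step 3** *Form the trial point.* Set $z_i=\zeta_i$ if $\zeta_i>b_i$, and $z_i=0$ otherwise.

**Step 4** *Search towards the trial point.* Let
$$\varphi(\gamma)=\Theta\big(y+\gamma(z-y),\ \omega/(1-\gamma)\big).$$
Bisect $[0,1]$ a total of $\lceil5p\rceil$ times, keeping the right half exactly when $\varphi'<0$ at the midpoint. Let $\gamma$ be the final left endpoint. Replace $(y,\omega)$ by $(y+\gamma(z-y),\ \omega/(1-\gamma))$, and compute $G=G(y)$.

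**Step 5** *Scaled step.* If $\|yG_-\|_1>1/\rho$, multiply by $1+\eta$ each $y_i$ with $G_i<0$, and go to Step 4.

**Step 6** *Update the target.* Set $h_i=0$ if $G_i>0$ and $\zeta_i\le b_i$, and $h_i=G_i+\beta|G_i|$ otherwise. Set
$$\xi=\frac\beta8\,\frac{(\zeta+b)h}{\|(\zeta+b)h\|_1},\qquad \zeta\leftarrow\min\Big\{R,\ \frac{\zeta+b}{1+\xi}-b\Big\},\qquad j\leftarrow j+1,$$
where $\xi=0$ if $h=0$. If $j\le J$, go to Step 3. Otherwise halve $S$ and go to Step 2.

The steps between two visits to Step 2 form a *stage*. At all times $-b<\zeta\le R$ and $0\le z\le R$.

## 3. Convergence analysis.

The lemmas of this section assume A1 and (2). Let $u$ be the minimizer of $f$, so that $\|u\|^2\le2Q$. We use A1 only through the implication
$$|v|\le|r|\ \Longrightarrow\ v^TH(x)v\le\kappa\,r^TH(x)r.\tag{4}$$
Since $\int sw=0$ and $\int s^2w\ge p^{-2}$, strong convexity gives
$$\|x-u\|^2+\|r\|^2\le2Qp^2\,\bar\Phi(x,r).\tag{5}$$

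The first lemma shows that $\bar\Phi$ is smooth on a whole box proportional to $|r|$.

**Lemma 3.1.** *For all $x,r\in\mathbb R^n$,*
$$\Phi(x,r)\le(1+2p^2/N^2)\,\bar\Phi(x,r).\tag{6}$$
*If $|a|\le\theta|r|$ and $|c|\le\theta|r|$ with $0\le\theta\le1/K$, then*
$$\bar\Phi(x+a,r+c)+\bar\Phi(x-a,r-c)\le2\cosh(K\theta)\,\bar\Phi(x,r).\tag{7}$$

*Proof.* Let $\phi(s)=f(x+sr)\ge0$. Integrating by parts twice on each half of $[-1,1]$, we obtain
$$\int\phi''w=p^2\bar\Phi-2pw(0)\phi(0)+w(1)\big[\phi'(1)-\phi'(-1)+p\phi(1)+p\phi(-1)\big].$$
By (2), the bracket is at most $(p+2)(\|x-u\|^2+\|r\|^2)$. Also $w(1)\le pe^{-p}$. Hence (3) and (5) give
$$\int r^TH(x+sr)r\;w(s)\,ds=\int\phi''w\le2p^2\bar\Phi(x,r).\tag{8}$$

On a grid cell, the interpolation error is at most $1/(4N)$ times the integral of $\phi''$ over the cell. The density varies there by a factor at most $e^{p/N}\le e$. Thus $\Phi-\bar\Phi\le N^{-2}\int\phi''w$, which proves (6).

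Next put $\chi(t)=\bar\Phi(x+ta,r+tc)$. For $|s|,|t|\le1$ we have $|a+sc|\le4\theta|r+tc|$. By (4) and (8),
$$\chi''(t)\le32\kappa p^2\theta^2\chi(t)\le K^2\theta^2\chi(t).$$
So $E(t)=\chi(t)+\chi(-t)$ satisfies $E''\le K^2\theta^2E$ and $E'(0)=0$. The function $E'(t)\cosh(K\theta t)-K\theta E(t)\sinh(K\theta t)$ therefore starts at zero and is nonincreasing. Hence $E(t)/\cosh(K\theta t)$ is nonincreasing on $[0,1]$, which gives (7). ∎

Set $\bar x=\frac{15}{16}u$ and $y^*=(\bar x_+,\bar x_-)$. Then $0\le y^*\le R$.

**Lemma 3.2.** (i) *If $y>0$ and $|v|\le\eta y$, then*
$$\Psi(y+v)\le\Psi(y)+\nabla\Psi(y)^Tv+2M^2\eta^2\Psi(y).$$
(ii) *If $|y-y^*|\le\beta y^*$, then $\Psi(y)\le1/4$.*

*Proof.* (i) Both $|x(v)|$ and $|r(v)|$ are at most $\theta r(y)$, where $\theta=\eta/\beta$. Put $t=K\theta=M\eta$. By (3), $t\le1$ and $2p^2/N^2\le t^2/18$. Lemma 3.1 yields
$$\Psi(y+v)+\Psi(y-v)\le2(1+t^2/18)\cosh(t)\,\Psi(y)\le2(1+t^2)\Psi(y).$$
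Now subtract the convexity inequality $\Psi(y-v)\ge\Psi(y)-\nabla\Psi(y)^Tv$.

(ii) We have $f(tu)\le1-t$ on $[0,1]$, so $\bar\Phi(\bar x,u/16)\le1/16$. Whenever $|a|\le|u|/(16K)$, inequality (7) gives
$$f(\bar x+a)\le\bar\Phi(\bar x+a,u/16)\le\frac{2\cosh1}{16}<\frac14.$$
If $|y-y^*|\le\beta y^*$ and $|s|\le1$, then $|x(y)+sr(y)-\bar x|\le3\beta|u|=|u|/(16K)$. So every value averaged in $\Psi(y)$ is below $1/4$. ∎

**Lemma 3.3.** *During a cycle, $\Theta$ never increases, $\omega y$ never decreases, and*
$$0<y\le R/2,\qquad 0\le\Psi(y)\le\Theta(y,\omega)\le5/4,\qquad1\le\omega\le e^{10}.\tag{9}$$
*At most $15M^2\rho^2$ scaled steps are taken. After each execution of Step 4,*
$$G^T(z-y)\ge-3/8.\tag{10}$$

*Proof.* When $0<y\le R$ and $\omega\ge1$, the three terms of $\Theta$ are nonnegative. If also $\Theta\le5/4$, then $\omega\le e^{10}$, and (5) gives $y\le2p\sqrt Q/\beta=R/2$. Initially $\Psi\le f(0)+\frac12\|r\|^2\le1+2\beta^2$, and the barrier term is at most $1/8$ by (3). So (9) holds initially. It persists under any step that keeps $0<y\le R$ and $\omega\ge1$ and does not increase $\Theta$.

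A scaled step keeps $y\le R$ and does not decrease $\omega y$. By Lemma 3.2(i) and $\ln(1+\eta)\ge\eta-\eta^2/2$, it changes $\Theta$ by at most
$$-\eta\|yG_-\|_1+3M^2\eta^2\le-\frac1{12M^2\rho^2}.\tag{11}$$

In Step 4 write $y_\gamma=y+\gamma(z-y)$. For $0\le\gamma<1$ we have $0<y_\gamma\le R$ and $\omega y_\gamma/(1-\gamma)\ge\omega y$. The function $\varphi$ is convex. The accepted $\gamma$ is either zero or satisfies $\varphi'(\gamma)<0$, so $\varphi(\gamma)\le\varphi(0)$. This proves (9) and the two monotonicity statements. The bound on scaled steps follows from (9) and (11).

The accepted $\gamma$ has $\omega/(1-\gamma)\le e^{10}$, and the final interval has length at most $2^{-5p}$. Throughout that interval, therefore, $\omega/(1-\gamma)\le2e^{10}$ and $y_\gamma\ge(2e^{10}\sqrt n)^{-1}$. In particular, its right endpoint is not $1$, so $\varphi'\ge0$ there.

Using $\|\nabla^2\Psi\|\le3$, $|z-y|\le R$ and (3), we find on this interval
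$$\varphi''\le6nR^2+8e^{20}n^2\nu R^2+e^{20}\le e^{3p}.$$
Thus $\varphi'(\gamma)\ge-2^{-5p}e^{3p}\ge-1/4$ at the accepted point. Inequality (10) follows from the identity
$$(1-\gamma)\varphi'(\gamma)=G(y_\gamma)^T(z-y_\gamma)+1/8.\qquad∎$$

The progress made by Step 6 is measured by the nonincreasing quantity
$$\Sigma=\sum_{i=1}^{2n}\frac{y_i^*}{\omega y_i}.$$

**Lemma 3.4.** *Suppose that $\Sigma\le S$ at the start of a stage, and that $\Psi(y)\ge3/4$ whenever Step 6 is executed in it. Then $\Sigma\le S/2$ at the end of the stage.*

*Proof.* Suppose not. Then $\Sigma>S/2$ throughout the stage. Consider one execution of Step 6 and put $m=\nu\omega\Sigma>0$. The test in Step 5 has failed, and $\omega y$ has not decreased since $b$ was set. Hence
$$\|bG_-\|_1\le\frac{\rho\nu S\omega}8\|yG_-\|_1\le\frac m4.\tag{12}$$

Let $z^*=y^*(1+\beta\operatorname{sign}G)$. By convexity and Lemma 3.2(ii),
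$$G^T(z^*-y)\le\Psi(z^*)-\Psi(y)+2n\nu-\nu\sum_i\frac{z_i^*}{y_i}\le-\frac38-\frac m2.$$
Together with (10), this gives $G^T(z-z^*)\ge m/2$.

The definitions of $h$ and $z$ give
$$h^Ty^*\le G^Tz^*,\qquad h^T\zeta\ge G^Tz+\beta\|zG\|_1-\|bG_-\|_1,$$
$$\|(\zeta+b)h\|_1\le4\|zG\|_1+2\|bG_-\|_1.$$
Combining these with (12), we obtain
$$h^T(\zeta-y^*)\ge\beta\|zG\|_1+\frac m4\ge\frac\beta4\|(\zeta+b)h\|_1.\tag{13}$$
In particular, $h\ne0$.

Now define
$$V=\sum_i(t_i-1-\ln t_i)\ge0,\qquad t_i=\frac{y_i^*+b_i}{\zeta_i+b_i}.$$
At the start of the stage, $V\le\sum_iy_i^*/b_i\le8/(\rho\nu)$. Before truncation at $R$, Step 6 multiplies $t_i$ by $1+\xi_i$. By (13), this changes $V$ by at most
$$\sum_i(t_i-1)\xi_i+\sum_i\xi_i^2\le-\frac{\beta^2}{32}+\frac{\beta^2}{64}=-\frac{\beta^2}{64}.$$
The truncation cannot increase $V$, because $y^*\le R$. A stage contains more than $J$ updates, so $V$ would become negative. This is a contradiction. ∎

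**Theorem 3.5.** *Suppose that A1 and A2 hold with known $\kappa,\mu,L$. Let $0<\varepsilon\le1/2$ and $p=20+2\ln(nQ\kappa)$. Repeated cycles of Algorithm LAMA find a point $x$ with*
$$f(x)-f^*\le\varepsilon\,(f(x_0)-f^*)$$
*using*
$$O\big(\kappa^{4/3}n^{2/3}p^5\ln(Q/\varepsilon)\big)$$
*lines. The method is deterministic and stores $O(n)$ real numbers. On each line it makes $O(\kappa^{7/6}n^{1/3}p^3)$ evaluations, which can be made in parallel.*

*Proof.* Under the normalization (2), suppose that a cycle returns a value above $3/4$. Then $f(0)>3/4$, and $\Psi(y)\ge f(x(y))>3/4$ at every execution of Step 6.

Initially $\Sigma\le n\sqrt{2Q}\le e^p$. Lemma 3.4 applies to each stage in turn, so $\Sigma<e^{-2p}$ at termination. However, $f(0)>3/4$ implies $\|u\|^2>3/2$ and hence $\|y^*\|_1>1$. By (3) and (9), $\Sigma\ge1/(e^{10}R)\ge e^{-2p}$. This contradiction shows that each cycle allows us to replace $\Delta$ by $3\Delta/4$.

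In the original variables, start with $\Delta=\|g(x_0)\|^2/(2\mu)$. This lies between $f(x_0)-f^*$ and $Q(f(x_0)-f^*)$, so $O(\ln(Q/\varepsilon))$ cycles suffice.

A cycle has $O(p)$ stages. By Lemma 3.3, the number of executions of Step 4 is
$$O(M^2\rho^2+pJ)=O\big(\kappa p^4(\kappa\rho^2+n/\rho)\big)=O(\kappa^{4/3}n^{2/3}p^4).$$
Each execution uses $O(p)$ lines. Each line carries $2N+1=O(K^3\rho)$ prescribed points, whose contributions can be added up one at a time. ∎

## 4. Lower bounds.

In this section $n$ is sufficiently large, $C$ denotes absolute constants, and the symbols of Sections 2 and 3 are free for reuse. Put
$$\delta=1/n,\qquad\mu=n^{-2},\qquad q=\lceil10\log_2n\rceil.$$

We need two auxiliary functions. The first is
$$\sigma(t)=\chi\big(\sqrt{t^2+\delta^2}\big),\qquad\chi(s)=\tfrac12s-\tfrac14\delta^{1/q}s^{1-1/q}.$$
For $s\ge\delta$ we have $s/4\le\chi\le s/2$, $1/4\le\chi'\le1/2$ and $0\le\chi''\le1/s$. If also $s\le2^q\delta$, then $\chi''\ge1/(16qs)$. With $s=\sqrt{t^2+\delta^2}$, the number $\sigma''(t)$ is a convex combination of $\chi''(s)$ and $\chi'(s)/s$. For $s>2^q\delta$ we have $1/\sigma\le\mu$. Therefore
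$$0<\sigma(t)\le\frac{|t|+\delta}2,\qquad|\sigma'|\le\frac12,\qquad0\le\sigma''\le n,\qquad\frac1\sigma\le64q\sigma''+\mu.\tag{14}$$

The second is
$$d(x,y)=\frac1n\sum_j(\tanh x_j-\tanh y_j)^2.$$
Let $D_0(x)=n^{-1}\operatorname{diag}(\operatorname{sech}^2x_j)$. Differentiation and the Cauchy–Schwarz inequality give
$$(\nabla_xd^Tv)^2\le4d\;v^TD_0v,\qquad-10D_0\preceq\nabla_x^2d\preceq10D_0.\tag{15}$$

A *piece* $P$ consists of $a,y\in\mathbb R^n$ with $0<\|a\|_1\le4$, a number $b$, and $\theta\in\{0,1\}$. Its level and width are
$$\ell_P(x)=b+a^T(x-y)-\theta d(x,y),\qquad\tau_P(x)=\sum_j|a_j|\sigma(x_j-y_j)+\frac\theta2d(x,y).$$
Let $\psi(z)=(1+z)_+^q/q$. For a finite nonempty family $\mathcal P$ of pieces, define
$$F_{\mathcal P}(x)=\min_{t\in\mathbb R}\Big\{t+\sum_{P\in\mathcal P}\tau_P(x)\,\psi\Big(\frac{\ell_P(x)-t}{\tau_P(x)}\Big)\Big\},$$
$$f_{\mathcal P}(x)=F_{\mathcal P}(x)+\frac{11}n\sum_j\ln\cosh x_j+\frac\mu2\|x\|^2.$$

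**Lemma 4.1.** (i) $\max_P\ell_P\le F_{\mathcal P}\le\max_P(\ell_P+\tau_P)$.

(ii) *Suppose that finitely many pieces $P'$ are added to $\mathcal P$, each with $\ell_{P'}(x)+\tau_{P'}(x)<\max_{P\in\mathcal P}\ell_P(x)$. Then $f_{\mathcal P}$ is unchanged near $x$.*

(iii) *If $|\mathcal P|\le n^4$, then $f_{\mathcal P}$ is $C^2$ and satisfies A1 with $\kappa=C\ln^3n$ and A2 with $\mu=n^{-2}$, $L=n^2$.*

*Proof.* Write $z_P=(\ell_P-t)/\tau_P$ and $\lambda_P=\psi'(z_P)\ge0$. The minimizing $t$ is the unique solution of $\sum_P\lambda_P=1$. Thus $z_P\le0$ for all $P$, and $F_{\mathcal P}\ge t\ge\max_P\ell_P$. The choice $t=\max_P(\ell_P+\tau_P)$ proves the upper bound in (i).

In (ii), the strict inequalities persist near $x$. The added terms are nonnegative and vanish at the old minimizer, so the minimum is unchanged.

For (iii), note that $\sum_P\psi''(z_P)/\tau_P>0$ at the minimizer. The implicit function theorem shows that $F=F_{\mathcal P}$ is $C^2$, with
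$$v^T\nabla^2Fv=\min_{s\in\mathbb R}\sum_P\frac{\psi''(z_P)}{\tau_P}\big((\nabla\ell_P-z_P\nabla\tau_P)^Tv-s\big)^2+\sum_P\lambda_Pv^T(\nabla^2\ell_P+\vartheta_P\nabla^2\tau_P)v.\tag{16}$$
The sums run over pieces with $-1<z_P\le0$, and $\vartheta_P=(1+z_P)/q-z_P\in[1/q,1]$.

Define the diagonal matrices
$$D_P=\operatorname{diag}\big(|a_j|\sigma''(x_j-y_j)\big),\qquad D=\sum_P\lambda_PD_P+D_0+\mu I.$$
By (15), the matrix in the second sum of (16) differs from $\sum_P\lambda_P\vartheta_PD_P$ by a matrix between $-10D_0$ and $10D_0$. The last two terms of $f_{\mathcal P}$ add $11D_0+\mu I$. The total lies between $D/q$ and $21D$, and it is at least $\mu I$.

The first term of (16) is nonnegative. To bound it above, take $s=0$. By Cauchy–Schwarz and (14),
$$\Big(\sum_j|a_jv_j|\Big)^2\le\tau_P\sum_j\frac{|a_j|v_j^2}{\sigma(x_j-y_j)}\le\tau_P\,v^T(64qD_P+4\mu I)v.$$
By (15), $\theta(\nabla_xd^Tv)^2\le8\tau_P\,v^TD_0v$. Hence
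$$\tau_P^{-1}\big((\nabla\ell_P-z_P\nabla\tau_P)^Tv\big)^2\le C\,v^T(qD_P+D_0+\mu I)v.\tag{17}$$

Distinguishing $1+z_P\ge1/2$ from $1+z_P<1/2$ gives $\psi''(z_P)\le2q\lambda_P+4q2^{-q}$. The first summand contributes at most $Cq^2v^TDv$ in total. The right side of (17) is at most $Cqn\|v\|^2$, so the second contributes at most $Cq^2n^52^{-q}\|v\|^2\le\mu\|v\|^2$.

Thus $D/q\preceq\nabla^2f_{\mathcal P}\preceq Cq^2D$. Since $D\preceq(4n+2)I$, both assumptions follow. ∎

We use two kinds of pieces. The $n+1$ *walls* have $y=0$, $\theta=0$ and levels
$$-4-4x_j\quad(1\le j\le n),\qquad-4+\frac4n\sum_jx_j.$$
Their maximum is positive outside the simplex
$$X=\Big\{x:\ x_j\ge-1\text{ for all }j,\ \ \sum_jx_j\le n\Big\}.$$

Fix a number $\rho\ge20$ and a positive integer $T$ with $\rho T\le n/1000$. A *test piece* of rank $k\ge1$ and index $i$ has $a=-e_i/\rho$, $b=-1-k/T$ and a centre $y$ with $y_i\le7$. Here $e_i$ is the $i$th unit vector. By (14), a test piece satisfies
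$$\ell_P+\tau_P\le-1-\frac kT+\frac{3(y_i-x_i)_+-(x_i-y_i)_++\delta}{2\rho}-\frac\theta2d(x,y).\tag{18}$$

**Lemma 4.2.** *Let $\mathcal P$ consist of the walls and of test pieces that use at most $T$ indices, and let $f=f_{\mathcal P}$.*

(i) *Outside $X$, we have $f>0$, and every test piece has $\ell_P+\tau_P$ strictly below the largest wall level.*

(ii) *If $f(x)\ge-5/2$, then $f(x)-f^*\ge\frac14(f(0)-f^*)$.*

*Proof.* (i) Put $s=(-1-x_i)_+$. The largest wall level is positive and at least $4s$, so $f>0$. The right side of (18) is at most $-1+(3(8+s)+1)/40<4s$.

(ii) Lemma 4.1(i) and (18) give $f(0)\le0$. At every point some wall has level at least $-4$, so $f^*\ge-4$.

Let $\hat x$ equal $7\rho$ on the indices used and zero elsewhere. Then $\|\hat x\|_1\le0.007n$. Every piece has $\ell_P+\tau_P\le-4+6\|\hat x\|_1/n+2\delta$ at $\hat x$. The last two terms of $f$ add less than $0.1$. Hence $f^*\le-7/2$, so that $f(x)-f^*\ge1$, while $f(0)-f^*\le4$. ∎

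Let $\mathcal F_n$ be the class defined by A1 and A2 with the constants of Lemma 4.1(iii). We now strengthen the oracle. For a chosen line, it may return any information determined by $f$ on arbitrarily small neighbourhoods of the whole line.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property for all large $n$. For every deterministic method that uses at most $c(n/\ln n)^{2/3}$ lines, there is $f\in\mathcal F_n$ on which its output $x$ satisfies*
$$f(x)-f^*\ge\tfrac14\,(f(0)-f^*).\tag{19}$$

*Proof.* Take
$$\rho=n^{1/3}(\ln n)^{2/3},\qquad T=\lfloor c_1(n/\ln n)^{2/3}\rfloor,$$
where $c_1\le1/1000$ is a small absolute constant, and let $c=c_1/2$. By adding queries, we may assume that the method uses $T$ lines and that its output lies on the last one.

*Construction.* Begin with the walls. Let $I_k$ be the intersection of the $k$th line with $X$. If it is empty, add nothing.

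Otherwise $I_k$ has $\ell_\infty$-length at most $2n$. Choose a $1/n$-net of it in that norm, with at most $2n^2+1$ points. For each net point $y$, add a test piece with centre $y$, rank $k$ and $\theta=1$. All these pieces have one index $i=i_k$, chosen so that
$$y_i\le7\qquad(y\in I_k),\tag{20}$$
$$\frac3{2\rho}(y_i-x_i)_+\le\frac12d(x,y)+\frac{k-t}{2T}\qquad(y\in I_k,\ x\in I_t,\ t<k).\tag{21}$$
Answer the $k$th query with the function defined by the pieces added so far.

*Existence of the index.* At each endpoint of $I_k$, the nonnegative numbers $y_j+1$ sum to at most $2n$. So the set $A$ of indices satisfying (20) has at least $n/2$ elements.

Fix $t<k$ with $I_t$ nonempty, and parametrize $I_t$ affinely by $[0,1]$. Divide it at the points $2^{-l}$ and $1-2^{-l}$, for $1\le l\le\lceil\log_2(2n)\rceil$. Each function $x_j+2$ is affine with values in $[1,2n+1]$. It therefore varies by a factor at most $2$ on each of the resulting $O(\ln n)$ subsegments.

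Fix one subsegment $I'$. Let $B$ consist of those $i\in A$ for which $x_i\le7$ somewhere on $I'$. For $i\in A\setminus B$, the left side of (21) vanishes on $I'\times I_k$. For $i\in B$, both $x_i$ and $y_i$ stay in $[-1,16]$, where the derivative of $\tanh$ is bounded below. Hence
$$\|(x-y)_B\|^2\le Cn\,d(x,y)\qquad(x\in I',\ y\in I_k).$$

The vectors $(x-y)_B$ lie in a linear subspace of dimension at most three. Let $\pi_i$ be the diagonal entries of the orthogonal projector onto it. Then $\sum_i\pi_i\le3$ and $(x_i-y_i)^2\le\pi_i\|(x-y)_B\|^2$. By the arithmetic–geometric mean inequality,
$$\frac3{2\rho}|x_i-y_i|\le\frac12d(x,y)+\frac{Cn\pi_i}{\rho^2}.$$
Thus (21) fails on $I'\times I_k$ for at most $CnT/(\rho^2(k-t))$ indices of $A$.

Summing over subsegments and over $t$, we exclude at most
$$\frac{CnT\ln^2n}{\rho^2}\le Cc_1n$$
indices. For small $c_1$ this is less than $n/2$, so $i_k$ exists.

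*Consistency.* Let $f$ be defined by the final family. This family has at most $n^4$ pieces, so $f\in\mathcal F_n$.

For $x\in I_t$, a nearest net point gives a piece of rank $t$ with
$$\ell_P(x)\ge-1-\frac tT-\frac1{n\rho}-\frac1{n^2}\ge-1-\frac tT-\frac1{4T}.\tag{22}$$
By (18) and (21), every piece $P'$ of rank $k>t$ satisfies
$$\ell_{P'}(x)+\tau_{P'}(x)\le-1-\frac tT-\frac{k-t}{2T}+\frac\delta{2\rho}<-1-\frac tT-\frac1{4T}.$$
On the rest of the $t$th line, Lemma 4.2(i) applies. By Lemma 4.1(ii), $f$ agrees near the entire line with the function used to answer that query. The method therefore makes the same queries on $f$.

Finally, (22) and Lemma 4.2(i) show that $f\ge-5/2$ on all $T$ lines. Lemma 4.2(ii) gives (19). ∎

Randomization does not remove the polynomial dependence on $n$.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property for all large $n$. For every randomized method that uses at most $c\sqrt n$ lines, there is $f\in\mathcal F_n$ for which (19) holds with probability at least $1/2$.*

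*Proof.* Take $T=\lfloor\sqrt n/100\rfloor$ and $\rho=10T$. Draw $i_1,i_2,\ldots$ independently and uniformly from $\{1,\ldots,n\}$. Use the walls and, for each $k\le T$, one test piece of rank $k$ and index $i_k$, with $y=0$ and $\theta=0$.

Call an index $i$ good for a line if $x_i\le7$ on the intersection of the line with $X$. As above, at least half of all indices are good. If $i_k$ is good, the piece of rank $k$ has level at least $-1-k/T-7/\rho$ on that intersection. By (18), all later pieces have $\ell_P+\tau_P\le-1-k/T-8/\rho$ there. By Lemmas 4.1(ii) and 4.2(i), the answer then depends only on $i_1,\ldots,i_k$.

For each line, disclose new indices until a good one appears. Conditionally on the past, at most two are disclosed on average. Consider at most $T/4$ lines, including one through the output. By Markov's inequality, with probability at least $1/2$ no more than $T$ indices are disclosed in total. In that event $f\ge-5/2$ on all the lines, and Lemma 4.2(ii) gives (19). Averaging over the indices yields one fixed function with this failure probability. ∎

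## 5. Conclusions.

A good diagonal scaling at every point does not give a dimension-free rate, whichever local rule is used to choose the scaling or the search direction. It does give a sublinear dependence on the dimension. For deterministic line methods the exponent is exactly $2/3$, in the range of $\kappa$, $Q$ and $\varepsilon$ stated in Section 1. The same balance between $\rho^2$ and $n/\rho$ governs both the algorithm and the hard functions.

Algorithm LAMA has very large constants and is not proposed as a practical solver. Its total number of gradient evaluations is $O(\kappa^{5/2}n)$ up to logarithms, so the optimality proved here concerns lines only. The results also leave open the exponent for constant $\kappa$, and they place the randomized exponent only between $1/2$ and $2/3$.
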